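# Accelerated Gradient Methods with Sharp Constants under Relative Inexactness of Order $\ln^{-5/2}\kappa$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth convex minimization when the gradient is known only up to a relative error $\alpha$. Accelerated methods were known to keep their rate, up to a constant factor, for $\alpha\lesssim\kappa^{-1/4}$, where $\kappa=L/\mu$. We give a randomized sequential method that tolerates $\alpha\le(\ln\kappa)^{-5/2}$ and asymptotically loses nothing, even in the leading constant. It needs $(\frac12+o(1))\sqrt\kappa\ln(\mu R^2/\varepsilon)$ oracle calls as $\kappa$ and $\mu R^2/\varepsilon$ grow. For convex functions and $\alpha\le(\ln N)^{-5/2}$, its expected error after $N$ calls is $(1+o(1))LR^2/N^2$. Both constants are the minimax constants of deterministic methods with exact gradients. For larger noise, up to an inverse power of $\ln\ln\kappa$, we obtain the complexity exponent $\frac12+O(\alpha^{2/5})$.

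## 1 Introduction

First-order methods often run on approximate gradients, produced by a discretized differential equation, an inner optimization problem or low-precision arithmetic. In many such cases the error shrinks together with the gradient. Polyak [1] modelled this by
$$\|\widetilde\nabla f(x)-\nabla f(x)\|\le\alpha\|\nabla f(x)\|.$$
Gradient descent tolerates every $\alpha<1$. Accelerated methods are more sensitive, and the question is how large $\alpha$ may be before they slow down.

Kornilov et al. [2] proved the bound $O(LR^2/N^2+\alpha^2LR^2)$ for convex functions. By restarts they obtained the accelerated linear rate for $\alpha\lesssim\kappa^{-1/2}$, a threshold later reached with a single loop [3]. The strongest published bounds we know are in [4, 5]. They give complexity $O((\sqrt\kappa+\alpha^2\kappa)\ln(LR^2/\varepsilon))$, with a convex analogue in [5]. In the other direction, Vasin and Gasnikov [6] showed that linear-span methods cannot keep the accelerated rate when $\alpha\ln\kappa\to\infty$. They left the gap open.

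We reduce this gap to a factor $(\ln\kappa)^{3/2}$ and also recover the exact leading constants.

| | Rate $N^{-2}$ kept for | Rate $\sqrt\kappa$ kept for | Leading constant |
|---|---|---|---|
| [2] | $\alpha\lesssim N^{-1}$ | $\alpha\lesssim\kappa^{-1/2}$ | not sharp |
| [4, 5] | $\alpha\lesssim N^{-1/2}$ | $\alpha\lesssim\kappa^{-1/4}$ | not sharp |
| Theorems 3.1, 3.2 | $\alpha\le(\ln N)^{-5/2}$ | $\alpha\le(\ln\kappa)^{-5/2}$ | asymptotically sharp |

Sharpness refers to deterministic methods with *exact* gradients in high dimension. Their worst-case error after $N$ calls is at least $(1-o(1))LR^2/N^2$ in the convex case [7], and at least $\frac\mu2(1-\kappa^{-1/2})^{2N}R^2$ in the strongly convex case [8, Corollary 3].

The difficulty is that averaging gradients can make them much smaller without reducing their error. At every dyadic time scale we therefore replace the average by a single nearby gradient, whose error is again relative. This is expensive, so we compute only a random sample of the corrections. Each correction depends on those at finer scales, and a second layer of sampling keeps that dependence affordable. The schedule of this second layer produces the exponent $5/2$.

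Several ingredients are borrowed:

- Sampled corrections are multilevel Monte Carlo, used inside accelerated proximal methods in [11, 12].
- Passing from an approximate subgradient to a nearby true one is the Brøndsted–Rockafellar principle [13].
- Lemma 6.2 combines restarts, as in [2], with recursive regularization [14].
- The outer loops follow Nesterov's method [15], the optimized gradient method [9] and triple momentum [10].
- The schedule is modelled on binomial schemes for dynamization [16] and checkpointing [17].

**Paper organization.** Section 2 fixes the setting. Section 3 presents the method and the two main theorems. Section 4 treats larger noise, and Section 5 states what remains open. The Appendix (Section 6) contains the remaining proofs.

## 2 Preliminaries

We minimize $f$ over $\mathbb R^n$ with the Euclidean norm, starting from $x^0$.

**Assumption 1 (Convexity and smoothness).** The function $f$ is convex, has an $L$-Lipschitz gradient and attains its minimum $f^*$ at $x^*$. We put $R=\|x^0-x^*\|$.

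**Assumption 2 (Strong convexity).** The function $f$ is $\mu$-strongly convex. We put $\kappa=L/\mu$.

**Assumption 3 (Relative noise).** The oracle is an arbitrary fixed map $\widetilde\nabla f$ such that
$$\|\widetilde\nabla f(x)-\nabla f(x)\|\le\alpha\|\nabla f(x)\|+\delta\qquad\text{for all }x.$$

The case $\delta=0$ is the model of [2]. We allow $\delta\ge0$, as in [4], because our induction needs it. The methods use neither $\delta$ nor function values.

Throughout, $\omega\in(0,\omega_0]$ is a tolerance, where $\omega_0\le10^{-3}$ is a small absolute constant. Constants in $O(\cdot)$ are absolute, and $C_\omega$ depends only on $\omega$. Put
$$H=\delta/\alpha,\qquad Q=\alpha^{-1/100000},\qquad J=\lfloor\alpha^{-0.4005}\rfloor .$$
We take $0<\alpha\le\alpha_0(\omega)$ sufficiently small. In particular, $Q$ exceeds each fixed polynomial in $1/\omega$ and $\ln(1/\alpha)$ that occurs below. Every method makes finitely many discrete random choices, so all expectations exist.

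**Normalization.** Scale $f$ so that $L=1-\omega$. Write $\phi_\lambda(y)=\min_u\{\phi(u)+\|u-y\|^2/(2\lambda)\}$ for the Moreau envelope. The conjugate of $f$ minus $\frac12\|\cdot\|^2$ is $\omega$-strongly convex. Let $\phi$ be the conjugate of this difference. Standard duality gives the following facts:

- $\phi$ is convex and $1/\omega$-smooth, and $f=\phi_1\le\phi$.
- $f$ and $\phi$ have the same minimizers and minimum value.
- Under Assumption 2, $\phi$ is $\mu$-strongly convex.

A query at $v$ has an *answer* $b=\widetilde\nabla f(v)$ and a *true gradient* $g=\nabla f(v)$. For $p=v-g$ we have $g=\nabla\phi(p)$, so the query defines a *cut*
$$\ell(u)=\phi(p)+\langle g,u-p\rangle\le\phi(u).$$
Only $b$ is observed. Since $\alpha\le1/2$,
$$\|b-g\|\le2\alpha(\|b\|+H).\tag{1}$$

For $\Lambda\ge1$, a *proximal routine* $\mathrm{Prox}(\Lambda,y)$ is a randomized procedure that returns the answer $b$ of its last query and guarantees, for that query,
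$$\mathbb E\|r\|^2\le\alpha^2Q^4(\mathbb E\|b\|^2+H^2),\qquad r:=g-\frac{y-p}{\Lambda}.\tag{2}$$
Lemma 6.2 builds such routines from shorter runs of the main method.

## 3 Sampled Correction Method with Relative Noise in Gradient

### 3.1 Schedule and blocks

For a binary word $w$, let $n_0(w)$ and $n_1(w)$ count its zeros and ones. Let $k_*$ be the largest integer with $Q^8(4/3)^{41k_*}\le1/\alpha$. Let $\mathcal W$ consist of the words, including the empty one, all of whose prefixes satisfy
$$41n_0\le n_1\le41k_* .$$
This is a binary tree. List it in in-order: words beginning with $w0$ precede $w$, and words beginning with $w1$ follow $w$. By Lemma 6.1 there are at least $J$ words. We identify the first $J$ with the *levels* $1,\dots,J$.

Let level $i$ have word $w$. The levels whose words begin with $w0$ form an interval
$$\mathcal G(i)=\{\pi(i)+1,\dots,i-1\},$$
where $\pi(i)=i-1$ if there are none. With $\gamma(w)=126^{-n_0(w)}(41/56)^{n_1(w)}$, define
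$$P_i=Q^8(4/3)^{n_1(w)},\qquad m_i=Q^{10}\,420^{n_0(w)}(56/41)^{n_1(w)},\qquad q_i=Q^{-9}\gamma(w).$$
If $l\in\mathcal G(i)$ has word $w0v$, put $q_{il}=\gamma(v)/260$. Here $P_i$ is a cost budget, $m_i$ is a weight, and $q_i,q_{il}$ are sampling probabilities.

Fix a block height $j\le J$. Put $\theta_0=0$ and $\theta_i=\alpha+q_i+Q^4m_i/P_i^2$. Put $\tau_0=1$, $\tau_{j+1}=2\omega$, $h_0=1-\omega$ and, for $1\le i\le j$,
$$\tau_i=\tfrac23\tau_{i+1}+\sqrt Q\,(\theta_i+\theta_{i-1}),\qquad h_i=4(1-\tau_i)h_{i-1},\qquad \Lambda_i=2\cdot4^im_i/\tau_i .$$

A *block* of height $j$ is the call $\mathrm{Node}_j(x,y)$ below. Its recursive calls form a complete binary tree. At a given node, $\mathrm{av}_l$ denotes the mean over the level-$l$ nodes of its subtree.

> **Algorithm 1: $\mathrm{Node}_i(x,y)$, returning $(x^+,s)$.**
>
> 1. If $i=0$, set $s=b=\widetilde\nabla f(y)$ and $x^+=y-b$, and return.
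> 2. Set $\tau=\tau_i$ and $z=x+(y-x)/\tau$.
> 3. Set $y'=x+\frac{\tau}{2-\tau}(z-x)$ and $(x',s')=\mathrm{Node}_{i-1}(x,y')$.
> 4. Set $y''=x'+\frac\tau2(z-x')-\frac{h_i}2s'$ and $(x^+,s'')=\mathrm{Node}_{i-1}(x',y'')$.
> 5. Define, without yet evaluating,
> $$t=\mathrm{av}_{\pi(i)}(b)+\sum_{l\in\mathcal G(i)}\mathrm{av}_l\Big(\frac{\xi'c}{q_{il}}\Big),\qquad b=\mathrm{Prox}(\Lambda_i,z+\Lambda_it),\qquad c=b-t .$$
> Each level-$l$ node in the sum gets a fresh coin $\xi'\sim\mathrm{Bernoulli}(q_{il})$.
> 6. Draw $\xi\sim\mathrm{Bernoulli}(q_i)$ and set $s=\frac12(s'+s'')+\xi c/q_i$.

All random choices are independent. Step 5 is evaluated only when one of its results is needed with a nonzero coefficient, at this node or at an ancestor. The results are then stored.

**Lemma 3.1.** *Let $0\le j\le J$, $M=2^j$ and $h=(1-9\omega)M^2$. If $j\ge1$, suppose that proximal routines with expected cost at most $Q\sqrt\Lambda$ are available for $1\le\Lambda\le M^2/\alpha^2$. Then a block of height $j$ makes at most $(1+63/Q)M$ oracle calls in expectation.*

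*The answer $b$ defined at its root, whether evaluated or not, satisfies $\mathbb Es=\mathbb Eb$. Its cut $\ell$ satisfies, for all $\tau\in[0,\omega]$,*
$$\begin{aligned}&\mathbb E\Big[\phi(x^+)+h\|s\|^2+\omega M^2\|b\|^2+\frac{\alpha}{M^2}\|x^+-y\|^2\Big]\\&\qquad\le\mathbb E\big[(1-\tau)(\phi(x)-\ell(x))+\ell(y)\big]+M^2H^2.\end{aligned}\tag{3}$$
*For $j=0$, this holds for all $\tau\in[0,1]$ under the sole condition $\alpha\le\omega/20$.*

Thus about $M$ calls act like one gradient step of length about $2M^2$, while the bias still obeys (1). The proof is in Section 6.2.

### 3.2 Convex case

> **Algorithm 2: Sampled Correction Method (SCM) with horizon $N$.**
>
> Set $A_k=(1-9\omega)k^2/2$. Start from $x=z=x^0$ and $k=0$. While $k<N$:
>
> 1. Let $M$ be the largest power of two not exceeding $\max\{1,\min\{\omega k/2,\ \alpha^2N/\omega^2,\ N-k\}\}$.
> 2. Set $a=A_{k+M}-A_k$ and $y=x+\frac a{A_{k+M}}(z-x)$.
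> 3. Run a block of height $\log_2M$ at $(x,y)$, obtaining $(x^+,s)$.
> 4. Update $x\leftarrow x^+$, $z\leftarrow z-as$ and $k\leftarrow k+M$.
>
> Output $x$.

**Theorem 3.1.** *Let Assumptions 1 and 3 hold, with $\alpha\le\alpha_0(\omega)$ and $\ln N\le\alpha^{-2/5}$. Then SCM makes at most $(1+\omega)N$ oracle calls in expectation, and*
$$\mathbb Ef(x)-f^*\le(1+C\omega)\frac{LR^2}{N^2}+\frac{C\delta^2N^2}{\omega^2L},\tag{4}$$
*where $C$ is an absolute constant.*

**Sketch of the proof.** We use induction on $N$. Shorter runs supply the proximal routines, so Lemma 3.1 applies. By (1) and (3), the relative error increases Nesterov's potential by a factor at most $1+8\alpha^2/\omega$ per block. There are only $O(\omega^2/\alpha^2)$ blocks. The full proof is in Section 6.4.

**SCM discussion.** For $\delta=0$, the bound of [2] stops improving at $N\asymp1/\alpha$, with error of order $\alpha^2LR^2$. The optimal rate in (4) continues up to $N=\exp(\alpha^{-2/5})$.

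The budget can also be made deterministic. The number of calls is at least $N$, depends only on the random choices, and has mean at most $(1+63/Q)N$. It therefore exceeds $(1+\omega)N$ with probability at most $\omega$. We may redraw the choices in that event, before making any query. This multiplies (4) by at most $1/(1-\omega)$.

### 3.3 Strongly convex case

Restarts would lose a constant factor, so we use blocks inside a triple momentum iteration. Raise $\alpha$ to $(\ln\kappa)^{-5/2}$ if it is smaller, and put $\sigma=(1-\omega)\mu$. For large $\kappa$ we can choose a power of two $M$ such that
$$a:=2\sqrt{(1-\omega)\sigma h}\in\Big[\frac{\alpha^2}{\omega^2},\frac{2\alpha^2}{\omega^2}\Big],\qquad h=(1-9\omega)M^2 .$$

> **Algorithm 3: SCM-$\mu$.**
>
> Let $x=z$ be the output of SCM with horizon $\lceil\sqrt\kappa\rceil$. Repeat:
>
> 1. Set $y=x+a(z-x)$.
> 2. Run a block of height $\log_2M$ at $(x,y)$, obtaining $(x^+,s)$.
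> 3. Set $z^+=z-\frac a2(z-x)-\frac a{2\sigma}s$, and update $(x,z)\leftarrow(x^+,z^+)$.

**Theorem 3.2.** *Let Assumptions 1–3 hold, with $\kappa\ge\kappa_0(\omega)$ and*
$$\alpha\le(\ln\kappa)^{-5/2}.$$
*For $0<\varepsilon\le\mu R^2$, SCM-$\mu$ reaches $\mathbb Ef(x)-f^*\le\varepsilon+C_\omega\delta^2/\mu$ with an expected number of oracle calls at most*
$$\Big(\frac12+O(\omega)\Big)\sqrt\kappa\,\ln\frac{\mu R^2}{\varepsilon}+C_\omega\sqrt\kappa .$$

*Proof.* We have $M/a=(\frac12+O(\omega))\sqrt\kappa$. Hence $5M/\alpha\le\sqrt\kappa$ and $\log_2M\le J$ for large $\kappa$. Theorem 3.1 and Lemma 6.2 therefore supply the routines needed in Lemma 3.1.

Translate so that $x^*=0$ and $f^*=0$, and define
$$V=\phi(x)-\tfrac\sigma2\|x\|^2+\sigma\|z\|^2 .$$
Strong convexity gives $V\ge\omega\phi(x)+\sigma\|z\|^2$ and $\sigma\|x\|^2\le2V/\omega$.

Condition on $(x,z)$. Let $\ell$ be the cut of the block, $g$ its slope, and $\Delta=\phi(x)-\ell(x)\ge0$. The function $\phi-\ell$ is nonnegative and $\mu$-strongly convex. Evaluating it at $(1-\omega)x$ gives
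$$0\le\Delta+\omega\big(\langle g,x\rangle-\phi(x)-\tfrac\sigma2\|x\|^2\big).$$
Since $a\le\omega^2$, it follows that
$$\begin{aligned}(1-\omega)\Delta+\ell(y)&=\phi(x)-\omega\Delta+a\langle g,z-x\rangle\\&\le(1-a)\phi(x)+a\langle g,z\rangle-\tfrac{a\sigma}2\|x\|^2 .\end{aligned}$$
Convexity of $\|\cdot\|^2$, Young's inequality and the choice of $a$ give
$$-\tfrac\sigma2\|x^+\|^2\le-\tfrac\sigma2\|x\|^2-a\sigma\langle x,z-x\rangle-\sigma\langle x,x^+-y\rangle,$$
$$\sigma\|z^+\|^2\le\sigma\|z\|^2-a\langle s,z\rangle-a\sigma\langle z-x,z\rangle+h\|s\|^2+\tfrac{a^2\sigma}{4\omega}\|z-x\|^2 .$$
Add these to (3) with $\tau=\omega$, and use $\mathbb Es=\mathbb Eb$:
$$\begin{aligned}\mathbb EV^+\le{}&(1-a)V+\tfrac{a^2\sigma}{4\omega}\|z-x\|^2+M^2H^2\\&+\mathbb E\big[a\langle g-b,z\rangle-\omega M^2\|b\|^2\big]\\&+\mathbb E\big[-\sigma\langle x,x^+-y\rangle-\alpha M^{-2}\|x^+-y\|^2\big].\end{aligned}$$

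The term with $\|z-x\|^2$ is $O(a^2V/\omega^2)$. By (1) and $a^2\le4\sigma M^2$, the second line is at most $\omega M^2H^2+8\alpha^2V/\omega$. The third line is at most $\sigma^2M^2\|x\|^2/(4\alpha)=O(a^2V/(\alpha\omega))$. For small $\alpha$, each of these multiples of $V$ is $O(\omega)aV$. Therefore
$$\mathbb EV^+\le\big(1-(1-O(\omega))a\big)V+2M^2H^2 .$$

The additive terms accumulate to $O(M^2H^2/a)=O(\delta^2/(\omega^2\mu))$. Section 6.4 proves (4) with $\phi$ in place of $f$, so initially $\mathbb EV\le2\mathbb E\phi(x)\le O(\mu R^2)+C_\omega\delta^2/\mu$. Since $f(x)\le V/\omega$, it suffices to run
$$(1+O(\omega))\,a^{-1}\big(\ln(\mu R^2/\varepsilon)+C_\omega\big)$$
blocks. Each costs at most $(1+\omega)M$ calls in expectation. ∎

**SCM-$\mu$ discussion.** Every query lies in $x^0$ plus the span of the earlier answers, so each realization is a linear-span method in the sense of [6]. For this class, the largest noise compatible with the accelerated rate now lies between the orders $(\ln\kappa)^{-5/2}$ and $(\ln\kappa)^{-1}$.

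## 4 Intermediate Rates for Larger Noise

When the horizon requires more than $J$ levels, we can use a proximal routine as a leaf and start the schedule again.

**Theorem 4.1.** *Let Assumptions 1 and 3 hold, with $\alpha\le\alpha_0(\omega)$ and $\ln\ln(3N)\le\alpha^{-1/100000}$. Then (4) can be attained with at most $2N^{1+\alpha^{2/5}}$ calls in expectation.*

*If Assumption 2 also holds, $\delta=0$ and $\ln\ln(15\kappa)\le\alpha^{-1/100000}$, then expected error $\varepsilon\le\mu R^2$ can be attained with*
$$O\Big(\kappa^{(1+\alpha^{2/5})/2}\ln\frac{2\mu R^2}\varepsilon\Big)$$
*calls in expectation.*

**Sketch of the proof.** Each new start of the schedule costs a factor $Q$ and gains about $J/2$ levels. The full proof is in Section 6.5.

## 5 Conclusions and future plans

Relative noise up to $(\ln\kappa)^{-5/2}$, or $(\ln N)^{-5/2}$ in the convex case, is compatible with the exact asymptotic constants of noiseless acceleration. The guarantees hold in expectation. They use the fact that the oracle is a fixed map, and we make no claim for oracles that depend on the query history. The constant $\alpha_0(\omega)$ is extremely small, so the results concern oracle complexity and we report no experiments.

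We have not determined the optimal power of the logarithm, which for linear-span methods lies between $1$ and $5/2$. Our proof of Theorem 4.1 also does not cover fixed $\alpha$ with arbitrarily large $\kappa$.

## 6 Appendix

### 6.1 Properties of the schedule

Put $P_0=0$, $\mathcal S(0)=\emptyset$ and $\mathcal S(i)=\mathcal S(\pi(i))\cup\{i\}$.

**Lemma 6.1.** *We have $|\mathcal W|\ge J$, and:*

*(a) $P_i\le1/\alpha$, $\ m_iq_i\ge Q$ and $\sum_im_i/P_i^2\le Q^{-5}$.*

*(b) $\sum_iq_iP_i\le63/Q$ and $P_{\pi(i)}+\sum_{l\in\mathcal G(i)}q_{il}P_l\le0.995P_i$.*

*(c) $\sum_{i:\,l\in\mathcal G(i)}m_i/q_{il}\le0.885\,m_l$ for every $l$.*

*(d) $\mathcal S(i-1)$ is the disjoint union of $\mathcal S(\pi(i))$ and a set $\mathcal U(i)$. The sets $\mathcal U(i)$ are pairwise disjoint, and $m_l\ge420m_i$ for $l\in\mathcal U(i)$.*

*Proof.* By the generalized ballot theorem [18], the number of words in $\mathcal W$ with $k_*$ zeros and $41k_*$ ones is
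$$\frac1{41k_*+1}\binom{42k_*}{k_*}\ge\frac{(42^{42}/41^{41})^{k_*}}{(42k_*+1)^2}.$$
We have $\ln(42^{42}/41^{41})>4.7256$ and $41\ln(4/3)<11.795$, so their ratio exceeds $0.4006$. Also $(4/3)^{41k_*}\ge(3/4)^{41}\alpha^{-0.99992}$ and $k_*=O(\ln(1/\alpha))$. Since $0.4006\cdot0.99992>0.4005$, we get $|\mathcal W|\ge J$ for small $\alpha$.

(a) The first two claims are immediate. For the third, write
$$\frac{m_i}{P_i^2}=Q^{-6}\Big(\frac1{42}\Big)^{n_0}\Big(\frac{41}{42}\Big)^{n_1}\cdot\Big[17640^{n_0}\Big(\frac{1323}{1681}\Big)^{n_1}\Big].$$
The bracket is at most $1$, because $n_1\ge41n_0$ and $\ln17640<9.8<41\ln(1681/1323)$. The weights $(1/42)^{n_0}(41/42)^{n_1}$ sum to $1$ over all words of a given length. The total is thus at most $Q^{-6}(42k_*+1)\le Q^{-5}$.

(b) Summing over all binary words,
$$\sum_v\gamma(v)(4/3)^{n_1(v)}=\sum_{k\ge0}\Big(\frac1{126}+\frac{41}{42}\Big)^k=63 .$$
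This gives the first claim and $\sum_lq_{il}P_l\le\frac{63}{260}P_i$. If $\pi(i)\ne0$, its word is the part of the word of $i$ before the last $1$. Hence $P_{\pi(i)}=\frac34P_i$, and $\frac34+\frac{63}{260}<0.995$.

(c) Each term corresponds to a factorization $w0v$ of the word of $l$, and equals $\frac{260}{420}(0.3)^{n_0(v)}m_l$. Different factorizations have different $n_0(v)$. The sum is at most $\frac{260}{294}m_l$.

(d) Let $i$ have word $w$, and let $\mathcal U(i)$ consist of the words $w0,w01,w011,\dots$ that lie in $\mathcal W$. If this set is empty, then $\pi(i)=i-1$. Otherwise its longest word is level $i-1$. Iterating $\pi$ from there removes the trailing ones one at a time and then passes from $w0$ to $\pi(i)$. A word of $\mathcal U(i)$ determines $w$ as the part before its last $0$, which proves disjointness. The bound on $m_l$ follows from the definition. ∎

### 6.2 Proof of Lemma 3.1

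Lemma 6.1 gives $\sum_i\theta_i=O(1/Q)$. Consequently $\sum_{i=1}^j\tau_i\le5\omega$ and $\tau_j\ge\omega$. For $1\le i\le j$ we also have
$$\frac{\tau_i}{2-\tau_i}\le\tau_{i-1},\qquad(1-6\omega)4^i\le h_i\le4^i,\qquad1\le\Lambda_i\le\frac{4^iP_i^2}{Q^4}\le\frac{M^2}{\alpha^2}.\tag{5}$$

**Cost.** Let $2^iK_i$ be the expected cost of evaluating step 5 at a level-$i$ node when only the leaf answers are stored, with $K_0=0$. Each coin is independent of the cost of the evaluation it triggers. By induction, (5) and Lemma 6.1(b),
$$K_i\le K_{\pi(i)}+\sum_{l\in\mathcal G(i)}q_{il}K_l+P_i/Q\le P_i .$$
The block therefore costs at most $M(1+\sum_iq_iP_i)\le(1+63/Q)M$ in expectation.

**Sampling errors.** The oracle is a fixed map and each node has its own random choices. Hence the output is unchanged if every node evaluates step 5 as soon as its children finish. We analyze that version. At each node, $g$ and $\ell$ belong to the answer $b$. Primes refer to the two children, and a bar denotes their mean.

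At a node of level $i\ge1$ put
$$\nu=\sum_{l\in\mathcal G(i)}\mathrm{av}_l\big((\xi'/q_{il}-1)c\big),\qquad\zeta=(\xi/q_i-1)c,\qquad u=\mathrm{av}_0(b)+\sum_{l=1}^i\mathrm{av}_l(c).$$
Induction and Lemma 6.1(d) give
$$s=u+\sum_{l=1}^i\mathrm{av}_l(\zeta),\qquad b=u+\sum_{l\in\mathcal S(i)}\mathrm{av}_l(\nu),\qquad t-\bar b=\nu-\sum_{l\in\mathcal U(i)}\mathrm{av}_l(\nu).\tag{6}$$
In execution order, the vectors $\nu$ and $\zeta$ of all nodes are martingale differences. They are therefore orthogonal in $L^2$. Moreover, $s-b$ has mean zero conditionally on everything before the node starts. In particular, $\mathbb Es=\mathbb Eb$ at the root.

For a vector $v$ defined at the nodes, write $[v]_i=4^i\sum\mathbb E\|v\|^2$, where the sum is over level $i$. Put $\Sigma=\sum_{i=1}^jm_i[c]_i$. Independence of the coins gives
$$[\zeta]_i\le[c]_i/q_i,\qquad[\nu]_i\le\sum_{l\in\mathcal G(i)}[c]_l/q_{il}.$$
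By Lemma 6.1(a) and (c), $\sum_i[c]_i/q_i\le\Sigma/Q$ and $\sum_im_i[\nu]_i\le0.885\Sigma$. Now (6), orthogonality, Lemma 6.1(d) and $m_i\ge Q$ yield
$$\sum_im_i[t-\bar b]_i\le\tfrac{421}{420}\cdot0.885\,\Sigma\le0.89\,\Sigma,\qquad[b]_i\le2[s]_i+4\Sigma/Q.\tag{7}$$

**Leaves.** For a node of level $i$ define
$$D=\phi(x^+)+h_i\|s\|^2-(1-\tau_i)(\phi(x)-\ell(x))-\ell(y).$$
Replacing $\tau_i$ by a smaller number can only decrease this expression, since $\ell\le\phi$.

At a leaf, $x^+-p=g-b$. Smoothness of $\phi$ and (1) give, for $\alpha\le\omega/20$,
$$\phi(x^+)\le\ell(y)-\langle g,b\rangle+\frac{\|b-g\|^2}{2\omega}\le\ell(y)-(1-\omega)\|b\|^2+\omega H^2.\tag{8}$$
So $D\le\omega H^2$ at every leaf. This also proves the case $j=0$.

**Internal nodes.** Let $i\ge1$ and $\tau=\tau_i$. Then
$$D=\phi(x^+)+h_i\|s\|^2-(1-\tau)\phi(x)-\tau\ell(z).$$
Use $D'$ with the parameter $\tau/(2-\tau)$ and $D''$ with the parameter $\tau/2$, as (5) permits. Adding with weights $1-\tau/2$ and $1$ gives
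$$\begin{aligned}\phi(x^+)\le{}&(1-\tau)\phi(x)+\tau\bar\ell(z)-\tfrac{h_i}2\langle g'',s'\rangle\\&-(1-\tfrac\tau2)h_{i-1}(\|s'\|^2+\|s''\|^2)+(1-\tfrac\tau2)D'+D''.\end{aligned}$$
Since $h_i\|\bar s\|^2=(1-\tau)h_{i-1}(\|s'\|^2+\|s''\|^2)+\frac{h_i}2\langle s',s''\rangle$, we obtain
$$\begin{aligned}D\le{}&(1-\tfrac\tau2)D'+D''-\tfrac\tau2h_{i-1}(\|s'\|^2+\|s''\|^2)\\&+\underbrace{\tfrac{h_i}2\langle s''-g'',s'\rangle}_{T_1}+\underbrace{h_i(\|s\|^2-\|\bar s\|^2)}_{T_2}+\underbrace{\tau(\bar\ell(z)-\ell(z))}_{T_3}.\end{aligned}\tag{9}$$

*Upper bound for $T_1$.* The vector $s'$ is determined before the second child starts, so $s''$ may be replaced by $b''$ in expectation. By (1),
$$\mathbb ET_1\le O(\alpha)\,4^i\,\mathbb E(\|b''\|^2+\|s'\|^2+H^2).$$

*Upper bound for $T_2$.* Averaging over $\xi$,
$$\mathbb ET_2=h_i\,\mathbb E\big(2\langle\bar s,c\rangle+\|c\|^2/q_i\big)\le4^i\,\mathbb E\big(q_i\|\bar s\|^2+2\|c\|^2/q_i\big).$$

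*Upper bound for $T_3$.* Let $p$ and $r$ belong to the proximal call of this node. Then $\ell(p)=\phi(p)\ge\bar\ell(p)$ and $z-p=\Lambda_i(g-t-r)$. Hence
$$\ell(z)-\bar\ell(z)\ge\Lambda_i\langle g-\bar g,g-t-r\rangle\ge\frac{\Lambda_i}2\big(\|g-t-r\|^2-\|\bar g-t-r\|^2\big).$$
As $\tau\Lambda_i/2=4^im_i$ and $c=b-t$, Young's inequality gives
$$T_3\le4^im_i\Big(1.01\|t-\bar b\|^2-0.99\|c\|^2+O\big(\|r\|^2+\|b-g\|^2+\|\bar b-\bar g\|^2\big)\Big).$$
We bound the last term in expectation by (1) and (2), noting that $m_i\alpha^2Q^4\le\theta_i$.

**Summation.** Unroll (9) from the root. Every node receives a deterministic weight in $[1-3\omega,1]$. Using the upper bound on this weight for positive terms and the lower bound for negative terms,
$$\begin{aligned}\mathbb ED_{\rm root}\le\omega MH^2+\sum_{i=1}^j\Big(&-\frac{\tau_i}4[s]_{i-1}-0.98\,m_i[c]_i+1.01\,m_i[t-\bar b]_i+\frac{2[c]_i}{q_i}\\&+O(\theta_i)\big([s]_{i-1}+[b]_{i-1}+[b]_i+M^2H^2\big)\Big).\end{aligned}$$
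Insert (7). The coefficient of $\Sigma$ is at most $-0.98+1.01\cdot0.89+O(1/Q)\le-1/20$. The coefficient of $[s]_{i-1}$ is at most $-\tau_i/4+O(\theta_i+\theta_{i-1})\le-9\alpha$. Thus
$$\mathbb ED_{\rm root}\le-\frac\Sigma{20}-9\alpha\sum_{i<j}[s]_i+\omega[s]_j+M^2H^2.\tag{10}$$

**Displacement.** At an internal node,
$$x^+-y=(x^+-y'')+(1-\tfrac\tau2)(x'-y')-\tfrac{h_i}2s',$$
and at a leaf $x^+-y=-s$. At the root, therefore, $\|x^+-y\|\le3\sum_{i<j}4^i\sum_{\text{level }i}\|s\|$. Since $\sum_{i<j}4^i2^{j-i}\le M^2$, Cauchy–Schwarz gives
$$\frac\alpha{M^2}\,\mathbb E\|x^+-y\|^2\le9\alpha\sum_{i<j}[s]_i .$$
By (7) we also have $\omega[b]_j\le2\omega[s]_j+\Sigma/20$. Add these two inequalities to (10). Since $h_j-3\omega M^2\ge h$ and $\tau_j\ge\omega$, we obtain (3). ∎

### 6.3 Construction of the proximal routine

We take $\omega_0\le1/C$, where $C$ is the constant in (4).

**Lemma 6.2.** *Let $\Lambda\ge1$, $\ln\ln(3\Lambda)\le2Q$ and $\chi\ge1$. Suppose that, for every $N\le5\sqrt\Lambda$, a method attains (4) with at most $2\chi N$ expected calls on all problems satisfying Assumptions 1 and 3 with the given $\alpha$. Then there is a proximal routine for $\Lambda$ with at most $Q\chi\sqrt\Lambda$ expected calls.*

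*Proof.* For $1\le\lambda_+<\lambda$ put $d=\lambda-\lambda_+$ and
$$\psi(u)=\phi_{\lambda_+}(u)+\frac{\|u-y\|^2}{2d}.$$
This function is $1/d$-strongly convex and $L_\psi$-smooth, where $L_\psi=\rho/d$ and $\rho=\lambda/\lambda_+$. Let $u^*$ be its minimizer. Since $(\phi_{\lambda_+})_d=\phi_\lambda$,
$$G:=\nabla\phi_\lambda(y)=\nabla\phi_{\lambda_+}(u^*)=(y-u^*)/d .$$
Put $K=\|G\|+H$. In the decomposition $\nabla\psi(u)=(\nabla\phi_{\lambda_+}(u)-G)+(u-u^*)/d$, the two summands have a nonnegative inner product. Hence
$$\|\nabla\phi_{\lambda_+}(u)-G\|\le\|\nabla\psi(u)\|,\qquad\|u-u^*\|\le d\,\|\nabla\psi(u)\|.\tag{11}$$

**Step 1: estimating an envelope gradient.** Take $\lambda_+=1$ and $1<\lambda\le\Lambda$. By (11), the map $\widetilde\nabla f(u)+(u-y)/d$ satisfies Assumption 3 for $\psi$, with additive error $\alpha K$ (compare [4, Lemma B.3]). By (4), a run with horizon $\lceil4\sqrt\lambda\rceil$ takes $u$ to $u^+$ with
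$$\mathbb E\|u^+-u^*\|^2\le\tfrac14\|u-u^*\|^2+O(\alpha^2K^2d^2/\omega^2).$$
Perform $\lceil\log_2(1/\alpha)\rceil$ successive runs, starting from $y$, and return $\widehat G=(y-u)/d$. Then
$$\mathbb E\|\widehat G-\nabla\phi_\lambda(y)\|^2\le\beta^2(\|\nabla\phi_\lambda(y)\|+H)^2,\qquad\alpha\le\beta=O(\alpha/\omega).\tag{12}$$
The expected cost is $O(\chi\sqrt\lambda\ln(1/\alpha))$. For $\lambda=1$, one oracle call gives (12).

**Step 2: reducing the envelope parameter.** For general $\lambda_+<\lambda\le\Lambda$, run gradient descent on $\psi$ from $u_0=y$ with step $1/L_\psi$. Estimate $\nabla\phi_{\lambda_+}$ by Step 1. Put
$$F_k=2L_\psi\,\mathbb E(\psi(u_k)-\psi(u^*)),\qquad\Gamma_k=\mathbb E\|\nabla\psi(u_k)\|^2\ge F_k/\rho .$$
A step with gradient error $e$ decreases $2L_\psi\psi$ by at least $\|\nabla\psi\|^2-\|e\|^2$. By (11) and (12), $\mathbb E\|e\|^2\le2\beta^2(\Gamma_k+K^2)$. Hence
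$$F_{k+1}\le F_k-\Gamma_k/2+2\beta^2K^2,\qquad F_0\le\rho^2K^2 .$$
After $\lceil2\rho\ln(\rho/\alpha^2)\rceil$ steps, $F_k\le5\rho\beta^2K^2$. Sum the recurrence over the next $\lceil\rho\rceil$ steps, and let $y_+$ be a uniformly chosen iterate from that sum. Then
$$\mathbb E\|\nabla\psi(y_+)\|^2\le14\beta^2K^2.\tag{13}$$
Let $G_+=\nabla\phi_{\lambda_+}(y_+)$. Since $y-\lambda G=u^*-\lambda_+G$, (11) gives
$$\|G_+-G\|\le\|\nabla\psi(y_+)\|,\qquad\|(y_+-\lambda_+G_+)-(y-\lambda G)\|\le\lambda\|\nabla\psi(y_+)\|.\tag{14}$$
This step costs $O(\chi\sqrt{\rho\lambda}\,\ln(\rho/\alpha)\ln(1/\alpha))$ calls in expectation.

**Step 3: reaching a single query.** Put $Z_0=1$, $Z_{k+1}=2Z_k^{3/2}$ and $\lambda_k=\max\{1,\Lambda/Z_k\}$. Starting from $y_0=y$, apply Step 2 to pass from $(\lambda_k,y_k)$ to $(\lambda_{k+1},y_{k+1})$. When $\lambda_k=1$, query $v=y_k$ and return the answer.

There are $O(1+\ln\ln(3\Lambda))=O(Q)$ stages. In stage $k$ we have $\rho\le2\sqrt{Z_k}$ and $\sqrt{\rho\lambda_k}\le\sqrt{2\Lambda}\,Z_k^{-1/4}$. The total expected cost is thus $O(\chi\sqrt\Lambda\ln^2(1/\alpha))\le Q\chi\sqrt\Lambda$.

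Let $G_k=\nabla\phi_{\lambda_k}(y_k)$, and let $K_k$ be the $L^2$ norm of $\|G_k\|+H$. By (13) and (14), $K_{k+1}\le(1+4\beta)K_k$. Since $Q\beta$ is small, $K_k\le2K_0$ throughout. The residual of the last query is
$$r=(g-G_0)+\frac{p-(y-\Lambda G_0)}\Lambda .$$
Summing (14) shows that both terms have $L^2$ norm $O(Q\beta K_0)$. The bound on $g-G_0$, together with (1), also gives $K_0^2=O(\mathbb E\|b\|^2+H^2)$. Therefore
$$\mathbb E\|r\|^2=O(\alpha^2Q^2/\omega^2)\,(\mathbb E\|b\|^2+H^2),$$
which implies (2). ∎

### 6.4 Full proof of Theorem 3.1

We prove the result for all $N\le2^J$, with $\phi(x)$ in place of $f(x)$. This range includes $\ln N\le\alpha^{-2/5}$. The induction on $N$ is simultaneous over all functions and oracles.

A block with $M>1$ needs only $\Lambda\le M^2/\alpha^2$, for which $5\sqrt\Lambda\le5\alpha N/\omega^2<N$. The induction hypothesis and Lemma 6.2 with $\chi=1$ supply these routines. Lemma 3.1 then applies, and the expected cost is at most $(1+63/Q)N$.

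If $N<\omega^2/\alpha^2$, every block is a leaf and the iterates do not depend on $\alpha$. In that case we raise $\alpha$ to $\min\{\omega/20,\omega/\sqrt N\}$ for the rest of the analysis, keep $\delta$, and redefine $H=\delta/\alpha$.

In both cases $M\le400\alpha^2N/\omega^2$, and the number of blocks is $O(\omega^2/\alpha^2)$. The second claim is immediate in the case just described. Otherwise, the three entries of the minimum in Algorithm 2 are active in at most $O(\omega^{-1}\ln(2N))$, $2\omega^2/\alpha^2$ and $1+\log_2N$ iterations respectively, and $\log_2N\le J$.

Consider one iteration. Write $A^+=A_{k+M}$ and
$$V=A_k(\phi(x)-f^*)+\tfrac12\|z-x^*\|^2 .$$
We have $a^2\le2hA^+$ and $\tau:=a/A^+\le2M/(k+M)$. Thus $\tau\le\omega$ whenever $M>1$. The bracket on the right of (3) equals $(1-\tau)\phi(x)+\tau\ell(z)$, and $\ell(z)\le f^*+\langle g,z-x^*\rangle$. Multiply (3) by $A^+$ and expand $\|z-as-x^*\|^2$. Conditionally on the past, this gives
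$$\mathbb EV^+\le V+a\,\mathbb E\langle g-b,z-x^*\rangle-\omega A^+M^2\,\mathbb E\|b\|^2+A^+M^2H^2 .$$
By (1), Young's inequality and $a^2\le2A^+M^2$,
$$a\langle g-b,z-x^*\rangle\le\omega A^+M^2(\|b\|^2+H^2)+\frac{8\alpha^2}\omega V .$$
Hence $\mathbb EV^+\le(1+8\alpha^2/\omega)V+2A_NM^2H^2$.

The product of these factors over all blocks is $1+O(\omega)$, and $\sum M^2\le400\alpha^2N^2/\omega^2$. Dividing the final bound by $A_N$ gives
$$\mathbb E\phi(x)-f^*\le(1+O(\omega))\frac{R^2}{N^2}+O\Big(\frac{\delta^2N^2}{\omega^2}\Big).$$
These constants come only from (1) and (3), so they do not grow during the induction. Undoing the normalization gives (4). ∎

### 6.5 Full proof of Theorem 4.1

Put $J_0=\lfloor J/2\rfloor$, and let $e\ge0$ be the least integer with $N\le2^{(e+2)J_0}$. We show by induction on $N$ that (4) is attainable with at most $2Q^eN$ expected calls. Section 6.4 covers $e=0$.

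For $e\ge1$ put $W=2^{eJ_0}$ and $N'=\lceil N/W\rceil$. Then $\omega^2/\alpha^2\le N'\le2^J$. Run SCM with horizon $N'$ and two changes:

- Multiply all $h_i$, $\Lambda_i$ and $A_k$ by $W^2$.
- At a leaf, set $s=b=\mathrm{Prox}(W^2,y)$ and $x^+=v-b$, where $v$ is the last query point of that routine.

At such a leaf, $y-p=W^2(g-r)$ and $x^+-p=g-b$. Therefore
$$\phi(x^+)\le\ell(y)-W^2\langle g,g-r\rangle+\langle g,g-b\rangle+\frac{\|g-b\|^2}{2\omega}.$$
By (1) and (2),
$$\mathbb E\phi(x^+)\le\mathbb E\ell(y)-(1-\omega)W^2\,\mathbb E\|b\|^2+\omega W^2H^2 .$$
This replaces (8), and each leaf answer still satisfies (1). All terms in the derivation of (10) acquire the common factor $W^2$. Hence (3) holds with $h$ and $M^2$ multiplied by $W^2$ and the displacement term omitted. Section 6.4 does not use that term. Its calculation gives
$$\mathbb E\phi(x)-f^*\le(1+O(\omega))\frac{R^2}{(WN')^2}+O\Big(\frac{\delta^2(WN')^2}{\omega^2}\Big).$$
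Since $N\le WN'\le\frac32N$, this is (4), with one absolute constant $C$ for all $e$.

It remains to count calls. The leaf routines use horizons at most $5W\le2^{(e+1)J_0}$. By Lemma 6.2 with $\chi=Q^{e-1}$, each costs at most $Q^eW$. The other routines use horizons at most $5\alpha WN'/\omega^2<N$, so Lemma 6.2 applies to them with $\chi=Q^e$. Every cost bound in Section 6.2 is thus multiplied by $Q^eW$, and the total is at most
$$(1+63/Q)\,Q^eWN'\le2Q^eN .$$
This completes the induction. Since $eJ_0\le\log_2N$, we have $Q^e\le N^{(\log_2Q)/J_0}\le N^{\alpha^{2/5}}$, which proves the first claim.

For the second claim, take $N=\lceil4\sqrt\kappa\rceil$. By (4), one run has expected error at most $\mu R^2/8$, and hence expected squared distance to $x^*$ at most $R^2/4$. Restarting $O(\ln(2\mu R^2/\varepsilon))$ times finishes the proof. ∎
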